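# Does Altruism Lead to Instability? Egalitarian Fairness and the Existence of the Core Under Altruistic Behaviors

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a coalition that serves its worst-off clients well may be abandoned by its better-off clients. Recent work models this conflict as a game in which clients care about their friends, and argues that altruism helps to keep a fair coalition together. A more basic question has remained open since altruistic hedonic games were introduced in 2016: *Do altruistic clients always have a core-stable coalition structure?* We settle it for all eight standard models in which friends count for more than a tie-break. Exactly one model guarantees stability, namely the one in which a client cares about the worst-off among itself and all its friends, wherever they are. In that model we identify the exact condition on the friendship network under which the most egalitarian coalition structure is core-stable for every learning task. In each of the other seven models the core can be empty, and deciding whether it is nonempty is $\Sigma_2^p$-complete. This already holds for a federated mean estimation task on which selfish clients always have a stable structure.

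## 1 Introduction

Federated learning (FL) lets clients train a model together without pooling their data. Participation is voluntary, so a partition of the clients into coalitions can last only if no group prefers to leave and train on its own. Such a partition is called core-stable [1]. Egalitarian fairness, which gives priority to the clients with the largest errors, puts pressure on this requirement.

Gao et al. [2] proposed to study the conflict with altruistic clients, whose utilities also depend on the errors of their friends. They distinguish concern for the worst-off friend from concern for the average friend. They also distinguish altruistic hedonic games (AHGs), where only friends in one's own coalition count, from altruistic coalition formation games (ACFGs), where all friends count. Their fairness bounds concern the grand coalition in one mean estimation model with small local datasets.

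Outside that setting, the underlying theory has a gap. Even with the friend-oriented values for which AHGs and ACFGs were defined [3, 4, 5], it was not known whether a core-stable structure always exists. We therefore ask: *Which altruistic behaviors guarantee a stable coalition structure? On which friendship networks is the fairest structure stable, whatever the task? How hard is it to recognize stability when it is not guaranteed?*

**Our contributions.** Section 4 describes the eight standard behaviors. In Section 5.1 we study the behavior in which a client minimizes the largest error among itself and all its friends. We prove that egalitarian structures are core-stable for every task if and only if every client is a friend to those whom its data can help. When this condition fails, stability can increase the worst error by an unbounded factor.

In Section 5.2 we show that none of the other seven behaviors guarantees a nonempty core, and that core existence is $\Sigma_2^p$-complete for each. Together, these results settle the core existence problem for AHGs and ACFGs. The contributions are theoretical, and all proofs are in the Appendix.

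## 2 Related work

**Stability in FL.** Donahue and Kleinberg [1] introduced model-sharing games with selfish clients and exact error formulas. Cui et al. [6] studied selfish collaboration through a graph recording whose data benefit whom, and our help graph is in the same spirit. Gao et al. [2] added altruism and asked whether egalitarian fairness causes instability. Their question motivates this paper, but we use none of their results.

**Altruism in game theory.** Dimitrov et al. [7] introduced friend-oriented values and proved that selfish players always have a core-stable partition. Nguyen et al. [3] and Kerkmann et al. [4] developed AHGs, and Kerkmann, Cramer and Rothe [5] developed ACFGs. The core stays nonempty when friends only break ties [3, 4, 5]. For the eight more altruistic models, *verifying* that a given partition is stable is coNP-complete, as shown by Hoffjan et al. [8] for ACFGs and by Rothe and Schlotter [9] for AHGs. To our knowledge, neither an empty core nor an existence proof was known for any of the eight. Miles [10] recorded the problem for mean-based AHGs and conjectured that the core is always nonempty. Proposition 2 disproves this.

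**Proof techniques.** Lexicographic potentials are a classical tool; see Harks et al. [11]. The closest positive result is that of Bullinger and Kober [12], who obtain a nonempty core in the limit where minimum-based loyalty is iterated within coalitions. Our mean-based reduction starts from a theorem of Peters [13]. The game in Appendix A.4 also borrows two ideas from his proof: private fallback partners, and encoding a true literal as the less satisfied one. Its source of instability is the odd cycle from the roommates problem [14]. Rothe and Schlotter [9] used minimum-based utilities to combine lower bounds on degrees with upper bounds on coalition size. The additional difficulty for existence is that every partition must be controlled, including those in which a client sacrifices its own value for a friend.

## 3 Preliminaries

**Model and assumptions.** Let $V$ be a set of $n$ clients. A *task* assigns an error $err_i(C)>0$ to each client $i$ in each coalition $C\ni i$. The model class, loss and training algorithm are arbitrary. A *coalition structure* $\Pi$ is a partition of $V$. We write $\Pi(i)$ for the coalition of $i$, and $err_i(\Pi)=err_i(\Pi(i))$.

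Client $i$ has a friend set $F_i\subseteq V\setminus\{i\}$. Except in Proposition 1, friendship is mutual and is given by a graph $G$. The *degree* of $i$ in $C$ is $d_i(C)=|F_i\cap C|$. The *friend-oriented value* [7] is
$$v_i(C)=n\,d_i(C)-\bigl(|C|-1-d_i(C)\bigr)=(n+1)\,d_i(C)-|C|+1. \tag{1}$$

These values arise from an FL task. Give each edge of $G$ an unknown mean shared by its endpoints, and give client $i$ another $n-|F_i|$ private means. Each client has one unbiased measurement of each of its $n$ means, with variance $2(n+1)$. A coalition releases a single vector by averaging its members' measurements coordinate by coordinate. Every member also adds centered noise of variance $1/n$ to every released coordinate. All measurements and noise terms are independent.

**Lemma 1** (Friend-oriented task, Appendix A.1) *The total mean squared error of client $i$ on its $n$ means is $err_i(C)=2n(n+1)+1-v_i(C)$.*

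**Fairness definition.** We use the form of egalitarian fairness that optimizes the worst-off client first. Unlike a bound on error ratios, it cannot be met by making a client worse off at no gain to others.

**Definition 1** (Egalitarian fairness) *A structure is* fairer *than another if its errors, sorted in decreasing order, form a lexicographically smaller vector. It is* egalitarian *if no structure is fairer.*

## 4 Game model

In a general task, the value of a client is the negative of its error. In the friend-oriented task we use (1), which differs from this by a constant.

**Definition 2** (Core stability) *For a nonempty set $S\subseteq V$, let $\Pi_S$ consist of $S$ and the nonempty sets $C\setminus S$ with $C\in\Pi$. The set $S$* blocks *$\Pi$ if every member of $S$ strictly prefers $\Pi_S$ to $\Pi$. A structure is* core-stable *if no set blocks it, and the* core *is the set of such structures.*

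### 4.1 Client behavior

A client evaluates $\Pi$ through a *reference set* $R_i(\Pi)$. Its *score* is either the **min** or the **mean** of the values $v_j(\Pi)$ over $j\in R_i(\Pi)$. These are called welfare altruism and equal altruism in [2]. An empty reference set has score $0$. There are two degrees of altruism [4, 5].

- **Equal treatment (EQ):** The reference set contains the client itself and the friends it considers. The client prefers a higher score.
- **Altruistic treatment (AL):** The reference set contains only the friends it considers. The client prefers a higher score and breaks ties by its own value.

### 4.2 Altruistic hedonic game vs. altruistic coalition formation game

In an **AHG**, client $i$ considers the friends in $F_i\cap\Pi(i)$. In an **ACFG**, it considers all of $F_i$. The three binary choices give eight behaviors, which we name min-EQ ACFG, mean-AL AHG, and so on.

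For a fixed behavior, CORE EXISTENCE is the following problem: given $G$, decide whether the game with values (1) has a core-stable structure.

## 5 Core stability under altruistic behaviors

**Theorem 1** (Classification) *With friend-oriented values, every min-EQ ACFG has a nonempty core, which contains all egalitarian structures. For each of the other seven behaviors, the core can be empty and CORE EXISTENCE is $\Sigma_2^p$-complete.*

Table 1: Core existence for the eight behaviors.

| | AHG | ACFG |
|---|---|---|
| min-EQ | $\Sigma_2^p$-complete (Proposition 3) | **always nonempty** (Corollary 1) |
| min-AL | $\Sigma_2^p$-complete (Proposition 3) | $\Sigma_2^p$-complete (Proposition 4) |
| mean-EQ | $\Sigma_2^p$-complete (Proposition 2) | $\Sigma_2^p$-complete (Proposition 2) |
| mean-AL | $\Sigma_2^p$-complete (Proposition 2) | $\Sigma_2^p$-complete (Proposition 2) |

### 5.1 When is egalitarian fairness stable?

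The positive result holds well beyond (1). A *help graph* is a directed graph $H$ on $V$, in which an arc $(j,i)$ means that the presence of $j$ may help $i$. A task is *compatible with $H$* if
$$err_i(C\setminus\{j\})\le err_i(C)\quad\text{for all distinct } i,j\in C \text{ with } (j,i)\notin H .$$
There is no restriction on how clients may harm one another.

**Proposition 1** (Stability of egalitarian fairness, Appendix A.2) *Fix $H$ and friend sets that need not be mutual. Under min-EQ ACFG behavior, the following are equivalent.*

1. *$i\in F_j$ for every arc $(j,i)$ of $H$.*
2. *In every compatible task, every blocking move leads to a fairer structure.*
3. *In every compatible task, every egalitarian structure is core-stable.*
4. *For some finite $\lambda$, every compatible task has a core-stable structure whose largest error is at most $\lambda$ times the smallest possible largest error.*

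Thus stability either costs nothing in fairness or admits no uniform bound. In the first case, blocking moves from any starting point reach the core after finitely many steps and never increase the largest error.

In the friend-oriented task, the departure of a non-friend lowers a client's error. We may therefore take $H=G$.

**Corollary 1** *In every min-EQ ACFG with friend-oriented values, every egalitarian structure is core-stable.*

### 5.2 Does altruism lead to instability?

Selfish clients always have a stable structure in the friend-oriented task [7]. The instability in the next three propositions is therefore caused by altruism. In each case, membership in $\Sigma_2^p$ is immediate, since one can check in polynomial time whether a given set blocks a given structure. The no-instances of each reduction give explicit networks with an empty core.

**Proposition 2** (Mean-based behaviors, Appendix A.3) *CORE EXISTENCE is $\Sigma_2^p$-complete for mean-EQ and mean-AL AHGs and ACFGs.*

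In (1), one friend outweighs all non-friends. Averaging over a large group of friends removes this priority, because an outside friendship benefits one member of the group while every outsider costs all of them. Groups can then attract or repel one another with prescribed strengths.

**Proposition 3** (Min-based hedonic behaviors, Appendix A.5) *CORE EXISTENCE is $\Sigma_2^p$-complete for min-EQ and min-AL AHGs.*

Proposition 3 shows that the guarantee of Corollary 1 depends on clients continuing to care about the friends they leave behind.

**Proposition 4** (Min-based altruistic treatment, Appendix A.6) *CORE EXISTENCE is $\Sigma_2^p$-complete for min-AL ACFGs.*

Here the cause is different. A client who cannot help its worst-off friend falls back on its own value, and may then harm its other friends.

## 6 Discussion and Limitations

**Selfishness degree.** The friendly welfare altruism of [2] puts weight $w>0$ on a client's own error and $1-w$ on the min-EQ term. Proposition 1 fails for every such $w$. Take four mutual friends, and let client 4 always have error 5. Let client $i\in\{1,2,3\}$ have error 1 in $\{i,i+1\}$, error 2 in $\{i,i-1\}$, error 3 alone and error 4 otherwise, with indices modulo 3. The min-EQ term is constant, so these three clients act selfishly. They form an odd roommates cycle, and the core is empty.

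**Scope.** The negative results are worst-case statements about large constructed networks. They use the task of Lemma 1 and do not address the scalar mean estimation model of [1]. Proposition 1 guarantees convergence but gives no polynomial bound on its length. We do not treat the strict core, in which indifferent clients may join a blocking move.

## 7 Conclusion

Among the eight standard altruistic behaviors, only concern for the worst-off among oneself and all one's friends guarantees a core-stable structure. Under that behavior, egalitarian fairness is stable for every task precisely when clients care about those who depend on them. Under each of the other seven, altruism can destroy stability, and recognizing when it survives is $\Sigma_2^p$-complete.

## A Appendix

We identify clients with vertices. The *degree* of a vertex always means its degree in its own coalition. A set is *split* if it is not contained in one coalition, and its *parts* are its nonempty intersections with coalitions. A client *gains* if it strictly prefers the new structure.

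Write $\langle d,s\rangle=(n+1)d-s+1$ for the value of a vertex of degree $d$ in a coalition of size $s$. These values are ordered first by larger $d$ and then by smaller $s$. Under a min-based behavior, the *level* of a client is the smallest degree in its reference set, or $0$ if that set is empty. A higher level is always strictly preferred.

### A.1 Proof of Lemma 1

**Proof** For $d_i(C)$ of the client's coordinates, two measurements are averaged, giving variance $n+1$. Each other coordinate has variance $2(n+1)$. The added noise contributes $|C|/n$ per coordinate. The total is $2n(n+1)-(n+1)d_i(C)+|C|$. ∎

### A.2 Proof of Proposition 1

**Proof** *(1)⇒(2).* Let $S$ block $\Pi$. Put $U=S\cup\bigcup_{j\in S}F_j$ and $\mu=\max_{i\in U}err_i(\Pi)$. Every $i\in U$ lies in the reference set of some $j\in S$, and the largest error in that set strictly decreases. Hence $err_i(\Pi_S)<\mu$ for all $i\in U$.

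If $i\notin U$, then by (1) there is no arc from $S$ to $i$. Removing the members of $S$ from $\Pi(i)$ one at a time gives $err_i(\Pi_S)\le err_i(\Pi)$.

So for every $t\ge\mu$, the number of clients with error at least $t$ does not increase, and for $t=\mu$ it strictly decreases. At the largest $t$ for which the two counts differ, $\Pi_S$ therefore has the smaller count. This means that $\Pi_S$ is fairer.

*(2)⇒(3)⇒(4)* is immediate, with $\lambda=1$.

*(4)⇒(1).* Suppose that $(j,i)\in H$ and $i\notin F_j$, and let $L>2\lambda$. Let $err_i(C)$ be $1$ if $j\in C$ and $L$ otherwise. Let $err_j(C)$ be $2$ if $i\in C$ and $1$ otherwise. Let all other errors be $1$. This task is compatible with $H$. If $i$ and $j$ are together, then $\{j\}$ blocks, since the largest error in its reference set falls from $2$ to $1$. Thus every stable structure has largest error $L$, while the grand coalition has largest error $2$. ∎

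### A.3 Proof of Proposition 2

We use the following result of Peters [13, Theorem 2 and Table 1]. Consider $m$ agents with symmetric integer weights $\omega_{ab}\in[-100,100]$, where agent $a$ has utility $U_a(C)=\sum_{b\in C\setminus\{a\}}\omega_{ab}$. It is $\Sigma_2^p$-complete to decide whether this additive hedonic game has a nonempty core.

**Proof** *Construction.* Set $t=2000$, $r=mt+1$ and $k=tr$. Let $\kappa=k$ for EQ and $\kappa=k-1$ for AL.

Agent $a$ becomes a *block* $B_a$, which is a clique on $k$ vertices with the edges inside $r$ disjoint triples deleted. Vertices outside the triples are *inner*. Between $B_a$ and $B_b$ add $t+20\omega_{ab}\in[0,2t]$ edges. Their endpoints are triple vertices, each used at most once, and one *spare* triple per block is left unused. This is possible because $2t(m-1)\le3(r-1)$. Finally, add isolated vertices until $n+1=\kappa r$.

An isolated vertex strictly prefers being alone to any other coalition. It is thus alone in every stable structure, and once alone it never joins a blocking set. We consider only structures in which all isolated vertices are alone.

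Divide all values by $n+1$. A block vertex $j$ then has value $d_j-\varepsilon(|\Pi(j)|-1)$, where $\varepsilon=1/(\kappa r)$. The subtracted *size term* lies between $0$ and $\varepsilon mk\le\eta:=0.001$.

*Step 1: splitting a block hurts all its members.* Let a block $B$ be split in $\Pi'$. Let $\Pi$ be either $\Pi'_B$ or a structure that splits no block. We claim that every $i\in B$ has a higher score in $\Pi$ than in $\Pi'$.

In an AHG, every vertex of $R_i(\Pi')$ is a triple vertex or an inner vertex of the split block $B$. Its degree is at most $k-2$, so the score is at most $k-2$. The set $R_i(\Pi)$ has at least $k-3$ elements. At most $3r+1$ of them have degree $k-3$ or $k-2$, and the rest have degree $k-1$. The score in $\Pi$ is thus at least $k-1-\frac{6r+2}{k-3}-\eta>k-2$.

In an ACFG, $R_i$ is fixed and has at most $k$ elements, so we compare sums. In passing from $\Pi'$ to $\Pi$, at least $k-3r-1$ inner vertices of $R_i$ gain a friend. The degree of each triple vertex of $B$ falls by at most one. The same holds for the friend of $i$ outside $B$, if there is one: it has only one friend in $B$, and it keeps all its block friends if no block is split. The sum increases by at least $(k-3r-1)-(3r+1)-k\eta>0$.

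Consequently, a stable structure splits no block. Moreover, any set blocking a structure that splits no block is a union of blocks.

*Step 2: scores when no block is split.* Let $B_a$ be grouped with the blocks of a set $C\ni a$ of agents. Put $\delta_j=d_j-(k-1)\in\{-2,-1,0\}$. Then
$$\Delta:=\sum_{j\in B_a}\delta_j=-6r+t(|C|-1)+20U_a(C)\in[-6r,0].$$
For $i\in B_a$, the set $R_i$ arises from $B_a$ by removing at most three vertices and adding at most one, and $k-3\le|R_i|\le k$. So $\sum_{j\in R_i}\delta_j$ is within $6$ of $\Delta$. Also, all but at most one of the size terms in $R_i$ equal $\varepsilon(k|C|-1)$. Since $\kappa\varepsilon k=t$, we obtain
$$\kappa\bigl(\mathrm{score}_i-(k-1)\bigr)=\Delta-\kappa\varepsilon(k|C|-1)+E_i=(\kappa\varepsilon-6r-t)+20U_a(C)+E_i, \tag{2}$$
where $|E_i|\le6+\frac{3(6r+6)}{k-3}+2\eta<7$. For an inner vertex, $|R_i|=\kappa$ and $E_i=0$.

*Step 3: a whole block gains exactly when its agent does.* If $U_a$ increases, then (2) increases by at least $20-14>0$ for every $i\in B_a$.

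Conversely, suppose that all of $B_a$ gains. The inner vertices show that $U_a$ does not decrease, and under EQ that it increases. Suppose that $U_a$ is unchanged under AL. The inner vertices then gain through their own values, so $|C|$ decreases. But a spare vertex has score
$$k-1+\frac{\Delta+6}{k-3}-\varepsilon(k|C|-1).$$
For fixed $U_a$, the coefficient of $|C|$ here is $\frac t{k-3}-\frac t{k-1}>0$. The spare vertex therefore loses, a contradiction.

By Steps 1 and 3, the stable structures correspond exactly to the stable partitions of the additive game. The construction has polynomial size. ∎

### A.4 An auxiliary team game

Let $\varphi(x,y)$ be a 3-CNF formula in two nonempty lists of variables. Call it a *yes-instance* if $\varphi(x,\cdot)$ is unsatisfiable for some assignment of $x$. Recognizing yes-instances is $\Sigma_2^p$-complete [15]. We build a hedonic game with three kinds of agents.

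**Workers.** For each variable $x_j$ there is a ring of four workers, the first two of which are the literals $x_j$ and $\bar x_j$. There is a ring of three workers $a_1,a_2,a_3$, and a further worker $z$. Finally, there is one worker for each literal of $y$ and of a disjoint copy $y'$.

**Leaders.** Each leader $g$ has a *goal*, which is a list of sets of workers called clauses. A *team* for $g$ is a set of workers meeting every clause. Workers give ranks to leaders as follows, and all unspecified ranks are $0$.

- Each cyclically consecutive pair $(w,w')$ in a ring has a leader with clauses $\{w\}$ and $\{w'\}$. Worker $w$ gives it rank 3, and $w'$ gives it rank 1.
- Leader $g_0$ has clauses $\{a_1\}$ and $\{z\}$. Worker $a_1$ gives it rank 4, and $z$ gives it rank 1.
- Leader $g_*$ has the clause $\{z\}$, the clauses of $\varphi(x,y)$ and of $\varphi(x,y')$, and the clause $\{\xi,\bar\xi\}$ for every variable $\xi$ of $x,y,y'$. All literals and $z$ give it rank 2.

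Let $b_{g_*}=b_*=1+|x|+2|y|\ge4$, and let $b_g=2$ for the other leaders. A team for $g$ has at least $b_g$ workers, and is *tight* if it has exactly $b_g$. No set is a tight team for two leaders.

**Reserves.** Each leader $g$ has a private nonempty set $H_g$ of reserve agents, who give rank 1 to $g$ only. Leader $g$ is *satisfied* in a coalition that contains a team for $g$ or all of $H_g$.

**Preferences.** Every agent has a *size* of at least $1$. Workers have size at most $1+1/(4b_*)$, and the total size of $H_g$ lies in $[b_g+1,\,b_g+3/2]$. A leader first wants to be satisfied. Any other agent first wants to maximize $\rho$, which is the maximum of its ranks for the leaders in its coalition, or, in a second version of the game, their sum. Without a leader, $\rho=0$. All agents break ties in favor of smaller total size.

**Lemma 2** *The following hold in both versions and for all admissible sizes.*

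1. *If the team game has a core-stable partition, then $\varphi$ is a yes-instance.*
2. *If $\varphi$ is a yes-instance, there is a partition $\Lambda$ that satisfies all leaders and has this property: any coalition $T$ that all its members weakly prefer to their coalitions in $\Lambda$ belongs to $\Lambda$.*

**Proof** Let $O_g=\{g\}\cup H_g$. Call a coalition *acceptable* to its member $g$ if $g$ weakly prefers it to $O_g$. An acceptable coalition other than $O_g$ contains a team for $g$ and at most $b_g+1$ agents besides $g$. No coalition is acceptable to two leaders, since its workers would form a tight team for both. Also, $g$ strictly prefers a tight team to $H_g$. Call $g$ *idle* if its coalition is $O_g$, and *active* otherwise.

(1) Take a stable partition. If $g$ is unsatisfied and not alone, then $\{g\}$ blocks. If $g$ is alone, or is satisfied in a coalition larger than $O_g$, then $O_g$ blocks. So every leader is in an acceptable coalition, and no coalition has two leaders. Stability further implies:

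(∗) No idle leader $g$ has a tight team in which every worker's current $\rho$ is below its rank for $g$.

Suppose that $g_*$ is active. Then it holds $z$, so $g_0$ is idle. At most one leader of the three-ring is active, since any two need a common worker. If none is active, (∗) fails for each of them. If the leader of $(a_j,a_{j+1})$ is active, (∗) fails for the leader of $(a_{j+1},a_{j+2})$. Hence $g_*$ is idle.

It follows that $z$ and the literals of $y,y'$ have $\rho\le1$, and the literals of $x$ have $\rho\in\{0,1,3\}$. The literals $x_j$ and $\bar x_j$ cannot both have $\rho=3$, since both of the required leaders need $\bar x_j$. For each $j$, declare a literal with $\rho\le1$ to be true. If $\varphi(x,\cdot)$ were satisfiable under this assignment, using a satisfying assignment for both $y$ and $y'$ would give a tight team for $g_*$ violating (∗).

(2) Fix $x$ such that $\varphi(x,\cdot)$ is unsatisfiable. In each four-ring, choose the two disjoint consecutive pairs that give the true literal rank 1 and the false literal rank 3. Choose also the pairs $\{a_1,z\}$ and $\{a_2,a_3\}$. Group each chosen pair with its leader, make all other leaders idle, and leave all remaining agents alone. This defines $\Lambda$.

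Let all members of $T$ weakly prefer $T$. If $T$ has no leader, its members have $\rho=0$ in $T$, so they are alone in $\Lambda$, and $T$ is one of these singletons. Otherwise $T$ is acceptable to each of its leaders, so it has exactly one leader $g$.

If $g$ is active in $\Lambda$, then $T$ is no larger than $\Lambda(g)$ and must contain its pair, so $T=\Lambda(g)$. Suppose that $g$ is idle and $T\ne O_g$. Then $T$ contains a team and at most $b_g+1$ workers. There are three cases.

- If $g$ belongs to a four-ring, the second worker of its pair falls from rank 3 to rank 1.
- If $g$ belongs to the three-ring, then $a_1\in T$ falls from rank 4.
- If $g=g_*$, then $T$ contains no false literal of $x$, as these have rank 3 in $\Lambda$. By unsatisfiability, $T$ contains both literals of some variable of $y$, and likewise for $y'$. So it has at least $b_*+2$ workers.

Each case is a contradiction. ∎

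### A.5 Proof of Proposition 3

**Proof** Use the team game with unit sizes, $|H_g|=b_g+1$, and $\rho$ the maximum. Let $m$ be its number of agents.

We first express all preferences through *requirements*, which are sets of agents carrying penalties. A leader $g$ has the requirements $c\cup\{h\}$, for each clause $c$ and each $h\in H_g$, all with penalty 1. Any other agent has, for $j=1,\dots,4$, the possibly empty set of leaders to which it gives rank at least $j$, with penalty $5-j$. Let $P_a(C)$ be the largest penalty of a requirement of $a$ disjoint from $C$, or $0$ if there is none. For a leader, $P_a=0$ exactly when it is satisfied. For any other agent, $P_a=4-\rho$. So every agent minimizes $(P_a(C),|C|)$ lexicographically.

*Construction.* Agent $a$ becomes a block $B_a$ of $k$ vertices, initially a clique. For each requirement of $a$, with penalty $\alpha$, choose ten *sensors* in $B_a$ and delete an $\alpha$-regular graph on them. Join each of these sensors to four *hubs* in $B_b$, for every agent $b$ in the requirement. All chosen sensors and hubs are distinct, and the remaining block vertices are *inner*.

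Let $\sigma\ge10$ bound both the total number of sensors and hubs in a block and the number of hubs joined to a sensor. It does not depend on $k$, and we set $k=(m+5)\sigma$. For each sensor $s$, add a new clique $Z_s$ of $\sigma$ vertices, all joined to $s$. A block vertex has at most $2\sigma$ friends outside its block.

In both games, a client prefers a higher level and then a smaller coalition. Under AL, remaining ties are broken by its own degree. We shall use the following fact.

(W) In the union of the blocks of a set $T$ of agents, every vertex of $B_a$, $a\in T$, has level $k-1-P_a(T)\ge k-5$.

Indeed, inner vertices have degree $k-1$. Sensors of an unmet requirement with penalty $\alpha$ have degree $k-1-\alpha$. All other vertices have degree at least $k-1$. Every vertex of $B_a$ has an inner friend and a sensor friend for each requirement of $a$. Its friends in other blocks are hubs, or sensors whose requirement is met by $a$.

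*A stable structure implies a yes-instance.* Let $\Pi$ be stable.

*Step 1: every block has a part with at least $k-\sigma$ vertices.* Otherwise consider an inner vertex of the block. If its part contains another inner vertex, its level is at most $k-\sigma-2$. If not, its part has at most $\sigma+1$ vertices, and its level is at most $3\sigma$. The inner vertices on their own have level at least $k-\sigma-1$, so they block. Call the large part the *main part* of the block.

*Step 2: if a sensor $s$ lies in a main part, so do all its friends in $\Pi(s)$.* Any other friend in $\Pi(s)$ lies in $Z_s$ or is a hub outside a main part, so it has degree at most $\sigma$. Suppose there is one. Then $s$ has level at most $\sigma$ in a coalition of more than $\sigma+1$ vertices.

If $|Z_s\cap\Pi(s)|\ne1$, the same is true of the vertices in $Z_s\cap\Pi(s)$, and the other vertices of $Z_s$ have level at most $\sigma-1$. So the clique $Z_s\cup\{s\}$ blocks. If $Z_s\cap\Pi(s)=\{u\}$, then $s$ has level $1$, and the vertices of $Z_s\setminus\{u\}$ have level at most $\sigma-2$. So $(Z_s\setminus\{u\})\cup\{s\}$ blocks, with level $\sigma-1$.

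*Step 3: a coalition containing a main part is a union of main parts.* Otherwise let its main parts leave together. By Step 2, only hubs lose friends. Such a hub keeps a degree at least that of the inner vertices of its part. It now appears only in reference sets that also contain one of these inner vertices. No level falls and the coalition shrinks, so the move blocks.

*Step 4: the induced partition is stable.* Let $\Lambda$ group the agents as $\Pi$ groups their main parts. A block vertex outside the main parts is in a coalition where all degrees are at most $3\sigma$, so its level is less than $k-5$.

A vertex $i$ in the main part of $B_a$ has level at most $k-1-P_a(\Lambda(a))$. If the penalty is $0$, or the main part misses at least four vertices, an inner friend witnesses this. Otherwise take an unmet requirement of largest penalty. Of its ten sensors, at most three are missing, at most four are non-adjacent to $i$, and at most one equals $i$. Any remaining sensor is a witness. Moreover,
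$$|\Pi(i)|\ge(k-\sigma)|\Lambda(a)|>k(|\Lambda(a)|-1).$$
Together with (W), these bounds show that if $T$ blocked $\Lambda$, the union of its blocks would block $\Pi$. So $\Lambda$ is stable, and Lemma 2(1) applies.

*A yes-instance implies a stable structure.* Take $\Lambda$ from Lemma 2(2). Let $\Pi$ group the blocks according to $\Lambda$, with each $Z_s$ a separate coalition. Suppose that $S$ blocks $\Pi$.

By (W), the block vertices of $S$ have level at least $k-5$ in $S$. So $S$ cannot contain both $s$ and a vertex of $Z_s$. Without $s$, a vertex of $Z_s$ cannot gain. Hence $S$ consists of block vertices. Each of them has a friend in $S$, whose level shows that its own degree in $S$ is at least $k-5$. Every block meeting $S$ therefore has at least $k-4-2\sigma$ vertices in $S$, including two inner vertices. Their degrees show that at most four vertices of the block are missing.

Let $T$ be the set of agents whose blocks meet $S$. For $a\in T$, let $i\in S\cap B_a$ be inner. Its level in $S$ is at most $k-1-P_a(T)$, and strictly less if $B_a\not\subseteq S$. If $P_a(T)=0$, another inner vertex witnesses this. Otherwise use a sensor in $S$ of an unmet requirement of largest penalty. If a vertex is missing, choose the sensor adjacent to it, which is possible since $10>4+4$.

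As $i$ gains, $P_a(T)\le P_a(\Lambda(a))$. If equality holds, then $B_a\subseteq S$, and the level and degree of $i$ are unchanged. In that case
$$k(|T|-1)<(k-4)|T|\le|S|<k|\Lambda(a)|,$$
so $|T|\le|\Lambda(a)|$. Thus all members of $T$ weakly prefer $T$, and $T\in\Lambda$ by Lemma 2(2). Equality then holds for every $a\in T$, which gives both $|S|=k|T|$ and $|S|<k|T|$. This contradiction proves stability. The construction has polynomial size. ∎

### A.6 Proof of Proposition 4

**Proof** Use the team game with $\rho$ the sum and with a single reserve agent $h_g$ for each leader $g$. Below, $w$ ranges over workers and reserve agents.

*Construction.* Each $w$ has a clique $X_w$ of $K_w$ vertices, where $K_w=k+1$ for a worker and $K_{h_g}=(b_g+1)(k+1)$. It also has a vertex $u_w$ joined to all of $X_w$, and an *anchor* clique $Q_w$ of $\ell+1$ vertices. Exactly one vertex $p_w\in Q_w$ is joined to all of $X_w$.

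Each leader $g$ has a set $A_g$ of $k$ vertices, initially a clique. For each clause, choose four new sensors in $A_g$, delete a perfect matching on them, and join them to all of $X_w$ for every worker $w$ in the clause. Let $M$ be four times the largest number of clauses in a goal. For each worker $w$, join further non-sensor vertices of $A_g$ to all of $X_w$, until the number of vertices so joined is $M$ times the rank that $w$ gives to $g$. The sensors and these further vertices are *exposed*, and the rest of $A_g$ is *inner*. Join every exposed vertex to all of $X_{h_g}$.

Let $D$ bound both the number of exposed vertices in any $A_g$ and the number of friends that a vertex of any $X_w$ has outside $X_w$. It does not depend on $k$ or $\ell$. Set $\ell=2D+3$ and $k=2\ell+8b_*$. The graph has polynomial size.

*Step 1: regular structures simulate the team game.* Call a structure *regular* if every $Q_w$ is a coalition, no $A_g$ or $X_w$ is split, and each $u_w$ is either with $X_w$ or alone. Its *blocks* are the sets $A_g$ and $X_w$, with $u_w$ added to $X_w$ when they are together. Give each agent the number of vertices in its block, divided by $k$, as its size. These sizes are admissible because $k\ge8b_*$.

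Regroup these blocks in any way, and consider a block in a coalition $C$.

- A vertex of $A_g$ has score $\langle k-1,|C|\rangle$ if $g$ is satisfied, and $\langle k-2,|C|\rangle$ otherwise. An inner vertex has own value $\langle k-1,|C|\rangle$.
- A vertex of $X_w$ has constant score, namely $0$ if $u_w$ is alone and $\langle\ell,\ell+1\rangle$ otherwise. It therefore follows its own value, and its degree is a strictly increasing function of $\rho$.
- The score of $u_w$ is the common value of the vertices of $X_w$.

Hence all vertices of a block gain if and only if its agent gains.

Steps 2–4 show that every stable structure $\Pi$ is regular.

*Step 2: anchors.* Suppose that $Q_w$ is not a coalition of $\Pi$. Every vertex of $Q_w\setminus\{p_w\}$ then has value below $\langle\ell,\ell+1\rangle$. Let $\beta$ be the least of these values. All these vertices gain if $Q_w$ forms, so $p_w$ does not. Since the score of $p_w$ in $\Pi$ is at most $\beta$, some $x_0\in X_w$ has value at most $\beta$ in $\Pi_{Q_w}$. The move costs $x_0$ at most one friend. This gives two cases.

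(a) If $Q_w$ is split, then $x_0$ has degree at most $\ell-1$ after the move, and so at most $\ell$ in $\Pi$.

(b) If $Q_w\subsetneq C\in\Pi$, then $\beta=\langle\ell,|C|\rangle$ and $v_{x_0}(\Pi)\le\langle\ell,|C|\rangle$. Indeed, if $x_0\notin C$, the move does not change its value. If $x_0\in C$, its coalition shrinks, so its degree after the move must be at most $\ell-1$.

In particular, if $X_w$ is not split, then $Q_w$ is a coalition.

*Step 3: a simultaneous repair.* Call $g$ *sheltered* if $X_{h_g}$ and all exposed vertices of $A_g$ lie in one coalition. Call $g$ *broken* if $A_g$ is split and $g$ is not sheltered. Call $w$ *critical* if some vertex of $X_w$ has degree at most $\ell-2$, which forces $X_w$ to be split. Let $S$ be the union of the following sets.

- (S1) For every split $X_w$: the set $X_w\cup\{u_w\}$, together with $Q_w$ if $Q_w$ is split, and with $p_w$ if $w$ is critical.
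- (S2) For every broken $g$: the set $A_g\cup X_{h_g}\cup\{u_{h_g}\}$.
- (S3) For every unsplit $A_g$: its exposed vertices that are adjacent to $X_w$ for some critical $w$.

Suppose that $S\neq\emptyset$. In $\Pi_S$ no $X_w$ is split, so all its vertices have degree at least $k$. If $A_g$ is split in $\Pi$, its exposed vertices are with all of $X_{h_g}$ in $\Pi_S$, whether $g$ is broken or sheltered. If $A_g$ is unsplit, its vertices outside $S$ keep degree at least $k-D-2>\ell$. Together with (S3), this gives:

(E) In $\Pi_S$, every exposed vertex has degree greater than $\ell$. If it is adjacent to $X_w$ with $w$ critical, its degree is at least $K_w$.

We check that every member of $S$ gains.

1. *A vertex of a broken $A_g$.* It has an inner friend of degree at most $k-2$ in $\Pi$. Its level in $\Pi_S$ is $k-1$.
2. *A vertex from (S3).* Its level rises from at most $\ell-2$ to more than $\ell$.
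3. *A vertex of a split $Q_w$.* Its level rises from at most $\ell-1$ to $\ell$.
4. *The vertex $p_w$, for $w$ critical and $Q_w$ unsplit.* Its level rises from at most $\ell-2$ to $\ell-1$.
5. *The vertex $u_w$, for $X_w$ split.* Its level rises from at most $K_w/2+D<K_w$ to at least $K_w$.
6. *A vertex of $X_w$, for $w$ critical.* Its friend $u_w$ has degree less than $K_w$ in $\Pi$. By (S1) and (E), all its friends have degree at least $K_w$ in $\Pi_S$.
7. *A vertex $x\in X_w$, for $X_w$ split and $w$ not critical.* Every part of $X_w$ has at least $\ell-D=D+3$ vertices. So the degree of $x$ rises from below $K_w$ to at least $K_w$, and it suffices to show that its score does not fall. In $\Pi_S$, all its friends except possibly $p_w$ have degree greater than $\ell$. If $Q_w\in\Pi$, its new score is the unchanged value of $p_w$, as required. Otherwise, $x$ has a friend in the part of $X_w$ containing the vertex $x_0$ of Step 2, and this friend has the same value as $x_0$. In case (a), the level of $x$ rises from at most $\ell$ to more than $\ell$. In case (b), its score changes from at most $\langle\ell,|C|\rangle$ to $\langle\ell,|C\setminus S|\rangle$.
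8. *A vertex of $X_h\cup\{u_h\}$, for $h=h_g$ with $g$ broken and $X_h$ unsplit.* By Step 2, $Q_h\in\Pi$. The new score of each vertex of $X_h$ is the unchanged value of $p_h$, so it does not fall. Its degree rises, because $g$ was not sheltered. Hence the score of $u_h$ also rises.

So $S$ blocks, a contradiction. Therefore $S=\emptyset$: no $X_w$ is split and no leader is broken.

*Step 4: regularity.* Suppose that $A_g$ is split, so that $g$ is sheltered. Every inner vertex of $A_g$ has degree at most $k-2$. If equality holds, its coalition contains an exposed vertex, hence also $X_{h_g}$, and has more than $k$ vertices. Thus every vertex of $A_g$ has score below $\langle k-2,k\rangle$. Forming $A_g$ gives each of them exactly this score, so $A_g$ blocks. Hence no $A_g$ is split.

All anchors are coalitions by Step 2. If $u_w$ is not with $X_w$, then it is alone, since leaving would otherwise raise its own value without changing its score. So $\Pi$ is regular. By Step 1 it induces a stable partition of the team game, and $\varphi$ is a yes-instance by Lemma 2(1).

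*Step 5: a yes-instance implies a stable structure.* Take $\Lambda$ from Lemma 2(2). Let $\Pi$ be the corresponding regular structure in which every $u_w$ is with $X_w$. Suppose that $S$ blocks $\Pi$.

An anchor vertex has its highest possible score, which it attains only when its anchor is a coalition. So $S$ contains no anchor vertex. Next, $S$ does not split any $A_g$, since that would lower the levels in $A_g$ from $k-1$ to at most $k-2$.

Let $x\in S\cap X_w$. Its score cannot exceed the unchanged value of $p_w$. So its score must stay the same and its own value must rise. In particular, all its friends have degree at least $\ell$ in $\Pi_S$. If $X_w\setminus S$ were nonempty, it would therefore have at least $\ell+1-D>D$ vertices. Then $x$ would lose more friends than it could gain. So $X_w\subseteq S$, and also $u_w\in S$, as otherwise $u_w$ would have degree $0$. Conversely, $u_w$ cannot be in $S$ without $X_w$, since the degrees in $X_w$ would fall.

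Thus $S$ is a union of blocks. By Step 1, its agents block $\Lambda$, which contradicts Lemma 2(2). ∎
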